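# A Short Proof of the Recovery Guarantee for Core Tensor Schatten 1-Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Core tensor Schatten 1-norm minimization estimates a low-rank tensor from a sample of its entries. Its recovery guarantee, due to Liu, Shang, Fan, Cheng and Cheng, rests on a uniform deviation theorem for matrices, which in turn needs a concentration inequality and a covering number estimate. We give an elementary proof that imports none of these results. We first bound in two ways the probability that the sample misses a randomly marked set. We then round the Tucker parameters to a grid and apply the subgradient inequality once. The resulting bound is stronger than the original one. The original proof uses an entrywise bound on the recovered tensor that its statement omits, and we show that the statement is false without it. Our theorem covers every KKT point, and it gives the original inequality whenever that entrywise bound holds.

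## 1 Introduction

Videos, medical scans and multi-relational networks are naturally stored as tensors, often with many entries missing. Low-rank tensor completion fills in these entries, commonly by penalizing the Schatten 1-norms of the unfoldings [9]. Liu et al. [10] moved the penalty to the small core of a Tucker decomposition. Their main statistical result [10, Theorem 4] bounds the root mean square error (RMSE) at a KKT point of this non-convex model. That theorem is the subject of this paper.

The proof in [10] unfolds the tensor and invokes a theorem of Wang and Xu [16], whose technique is related to that of Srebro [14]. Wang and Xu combine Hoeffding's inequality for sampling without replacement [5] with a covering estimate for low-rank matrices of the kind in [1]. Bounds of the same form appear in [13, 2]. Foygel and Srebro [3] treat bounded low-rank matrices by another route, using Rademacher complexity estimates [15], general risk bounds, and a comparison of sampling with and without replacement. On both routes, most of the work lies in the imported results.

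We give a proof that uses no imported result beyond the Cauchy–Schwarz inequality and the union bound. It keeps the standard plan of reducing to a finite family, and it simplifies each ingredient.

- **Sampling.** Only a lower tail is needed, and it follows from the probability that the sample misses a given set. This avoids Hoeffding's inequality and any comparison of sampling models. We adapt the random-subset method of Impagliazzo and Kabanets [6, 12]. Related lower tails appear in [11].
- **Counting.** The approximating tensors need not have orthonormal factors, so we just round the given parameters toward zero. This avoids singular value decompositions, nets of orthonormal matrices and volume estimates. Rounded factors were used for CP models in [7].
- **Stationarity.** We test the subgradient inequality in the direction of the subgradient itself. This avoids the dual-norm description of subgradients and their splitting over modes.

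One qualification is necessary. As printed, [10, Theorem 4] is false (Theorem 2 below), because it omits a hypothesis of the lemma on which its proof depends. We prove the theorem in full with that hypothesis restored, as a special case of a bound that needs no such hypothesis (Theorem 1).

## 2 Notations and Background

As in the recovery analysis of [10], tensors have order $N\ge2$ and size $I\times\cdots\times I$ with $I\ge2$, and all given ranks equal $R$, where $1\le R\le I$. We write $M=I^N$ and $J=I^{N-1}$. The entry of $\mathcal Z$ at $i=(i_1,\dots,i_N)$ is $\mathcal Z_i$, and $\|\mathcal Z\|_\infty=\max_i|\mathcal Z_i|$. Logarithms are natural.

### 2.1 Tucker Decompositions

A core $\mathcal G\in\mathbb R^{R\times\cdots\times R}$ and factors $U_n\in\mathbb R^{I\times R}$ determine the tensor $\mathcal A=\mathcal G\times_1U_1\cdots\times_NU_N$ with entries

$$\mathcal A_i=\langle\mathcal G,\ U_1(i_1,:)\circ\cdots\circ U_N(i_N,:)\rangle,\tag{1}$$

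where $\circ$ is the outer product. If every $U_n$ has orthonormal columns, then $\|\mathcal A\|_F=\|\mathcal G\|_F$ and every row of $U_n$ has Euclidean norm at most 1.

The Schatten 1-norm of the core is $\|\mathcal G\|_*=\sum_n\|\mathcal G_{(n)}\|_*$, the sum of the singular values of its $N$ unfoldings. Each unfolding has $R$ rows, so Cauchy–Schwarz gives

$$\|\mathcal G\|_*\le N\sqrt R\,\|\mathcal G\|_F.\tag{2}$$

### 2.2 Low-Rank Tensor Completion

The data tensor is $\mathcal T=\mathcal D+\mathcal E$, where $\mathcal D$ is the ground truth and $\mathcal E$ is noise. It is observed on a uniformly random set $\Omega$ of $m\ge1$ distinct indices, chosen independently of $\mathcal T$. This is the sampling model of [16], on which [10] relies. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero, and put

$$\operatorname{rms}(\mathcal Z)=\frac{\|\mathcal Z\|_F}{\sqrt M},\qquad \operatorname{rms}_\Omega(\mathcal Z)=\frac{\|\mathcal P_\Omega(\mathcal Z)\|_F}{\sqrt m}.$$

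Both are seminorms bounded by $\|\mathcal Z\|_\infty$.

## 3 Core Tensor Schatten 1-Norm Minimization

### 3.1 Formulation

For $\lambda>0$, the model of [10] is

$$\min_{\mathcal G,\{U_n\},\mathcal X}\ \|\mathcal G\|_*+\frac\lambda2\|\mathcal X-\mathcal A\|_F^2,\quad\text{s.t. }\ \mathcal P_\Omega(\mathcal X)=\mathcal P_\Omega(\mathcal T),\ \ U_n^TU_n=\mathrm{Id},\tag{3}$$

with $\mathcal A$ as in (1). At a KKT point, the condition on $\mathcal X$ reads $\mathcal X-\mathcal A=\mathcal P_\Omega(\mathcal T-\mathcal A)$. The condition on $\mathcal G$ then reads

$$\mathcal Y:=\lambda\,\mathcal P_\Omega(\mathcal T-\mathcal A)\times_1U_1^T\cdots\times_NU_N^T\ \in\ \partial\|\mathcal G\|_*.\tag{4}$$

### 3.2 The Original Bound

**Definition 1** ([10]). *Let $\mathcal P_S(\mathcal Z)=\mathcal Z\times_1U_1U_1^T\cdots\times_NU_NU_N^T$, and set*

$$\mathrm{RMSE}=\operatorname{rms}(\mathcal D-\mathcal A),\qquad\beta=\|\mathcal T\|_\infty,\qquad C_1=\frac{\|\mathcal P_S\mathcal P_\Omega(\mathcal T-\mathcal A)\|_F}{\|\mathcal P_\Omega(\mathcal T-\mathcal A)\|_F}.$$

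Theorem 4 of [10] asserts that, for an absolute constant $C$ and with probability at least $1-2e^{-J}$, a KKT point of (3) satisfies

$$\mathrm{RMSE}\le\frac{\|\mathcal E\|_F}{\sqrt M}+C\beta\left(\frac{JR\log J}{m}\right)^{1/4}+\frac{N\sqrt R}{C_1\lambda\sqrt m}.\tag{5}$$

We read the last term as $+\infty$ if $C_1=0$, and as $0$ if $\mathcal P_\Omega(\mathcal T-\mathcal A)=0$.

The proof in [10, Appendix D] applies its Lemma 3 to an unfolding of $\mathcal A$ with entry bound $\beta$. It therefore assumes

$$\|\mathcal A\|_\infty\le\beta.\tag{6}$$

In [16] the entry bound is a constraint of the optimization problem. Problem (3) has no such constraint.

## 4 Theoretical Analysis

### 4.1 Recovery Guarantee

Define

$$d=1+R^N+NIR,\qquad\delta=\sqrt{\frac{5d\log M+J}{m}}.$$

**Theorem 1.** *Fix any $\mathcal D$ and $\mathcal E$. With probability at least $1-e^{-J}$, for every $\lambda>0$, every KKT point of (3) satisfies*

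$$\mathrm{RMSE}\le\frac{\|\mathcal E\|_F}{\sqrt M}+3B\min\{1,\delta\}+\frac{N\sqrt R}{C_1\lambda\sqrt m},\tag{7}$$

*where $B=\max\{\beta,\|\mathcal A\|_\infty\}$. Moreover,*

$$3\min\{1,\delta\}\le8\left(\frac{JR\log J}{m}\right)^{1/4}.\tag{8}$$

*In particular, on the same event, (5) holds with $C=8$ at every KKT point satisfying (6).*

The whole proof is in Appendix A. Random noise, such as the Gaussian noise of [10], is covered by conditioning on $\mathcal E$.

Compared with (5), the bound (7) has exponent $1/2$ in place of $1/4$. Its middle term is small relative to $B$ once $m\gg d\log M+J$, and the summand $J$ serves only to reach the confidence level $1-e^{-J}$. These features have precedents. Fast rates for bounded matrices are in [3], parameter-count bounds for tensor models are in [8], and a scale that includes the largest entry of the estimate is used in [2, Theorem 4]. Our contribution is the short derivation.

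### 4.2 Necessity of the Entrywise Bound

The next result shows that $B$ cannot be replaced by $\beta$ in general. It plays no part in the proof of Theorem 1.

**Theorem 2.** *Let $N,I\ge2$, $R=1$ and $m=M-1$. Let $\mathcal D$ be any rank-one tensor, and let $\mathcal E$ have independent $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$. Almost surely, (3) has a KKT point for each sufficiently large $\lambda$ such that, as $\lambda\to\infty$, its RMSE tends to infinity while the right side of (5) stays bounded for any fixed $C$.*

Thus the probability that (5) holds at all KKT points tends to zero as $\lambda\to\infty$, whereas $1-2e^{-J}>0.7$. The proof is in Appendix B. The mechanism, an unobserved entry escaping to infinity, was exhibited for unregularized $2\times2$ matrices by Gillis and Glineur [4, Example 2].

## 5 Conclusions

The recovery guarantee for (3) follows from one marking argument, one rounding step and one subgradient inequality. The proof sharpens the bound and gives explicit constants. The scale in the bound must account for the entries of the recovered tensor. Our results concern KKT points of (3), and we do not address the convergence of the algorithm in [10] or which KKT point it selects.

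## Appendix A: Proof of Theorem 1

We begin with a single tensor.

**Lemma 1.** *For every fixed tensor $\mathcal Z$ and every $\delta>0$,*

$$\Pr\big[\operatorname{rms}(\mathcal Z)>\operatorname{rms}_\Omega(\mathcal Z)+\delta\|\mathcal Z\|_\infty\big]\le e^{-m\delta^2}.$$

*Proof.* The case $\mathcal Z=0$ is trivial, so scale to $\|\mathcal Z\|_\infty=1$. Put $\mu=\operatorname{rms}(\mathcal Z)$ and $\nu=\mu-\delta$. The event is $\operatorname{rms}_\Omega(\mathcal Z)<\nu$, so we may assume $\nu>0$. Let $\theta=\delta/\mu\in(0,1)$. Mark each index $i$ with probability $\theta\mathcal Z_i^2$, independently of the other indices and of $\Omega$.

The sample misses $k\le M-m$ given indices with probability $\prod_{j=0}^{k-1}\big(1-\frac m{M-j}\big)\le(1-\frac mM)^k$, and it cannot miss more than $M-m$ indices. Averaging over the marks,

$$\Pr[\Omega\text{ has no mark}]\le\prod_i\Big(1-\frac mM\theta\mathcal Z_i^2\Big)\le e^{-m\theta\mu^2}=e^{-m\delta\mu}.$$

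Now fix an $\Omega$ with $\operatorname{rms}_\Omega(\mathcal Z)<\nu$. Since $1-x\ge e^{-x/(1-x)}\ge e^{-x/(1-\theta)}$ for $0\le x\le\theta$,

$$\Pr[\Omega\text{ has no mark}\mid\Omega]=\prod_{i\in\Omega}(1-\theta\mathcal Z_i^2)\ge e^{-m\nu^2\theta/(1-\theta)}=e^{-m\delta\nu}.$$

Hence such sets $\Omega$ have total probability at most $e^{-m\delta\mu}/e^{-m\delta\nu}=e^{-m\delta^2}$. $\square$

**Proof of Theorem 1:**

Let $h=M^{-3}$. Consider all tensors

$$t\,\mathcal T/\beta-\mathcal H\times_1V_1\cdots\times_NV_N\tag{9}$$

whose $d$ scalar parameters $t,\mathcal H,V_1,\dots,V_N$ are integer multiples of $h$ in $[-\sqrt M,\sqrt M]$. (If $\beta=0$, read $\mathcal T/\beta$ as $0$.) This family does not depend on $\Omega$, and it has at most $(2M^{7/2}+1)^d\le M^{5d}$ members, since $M\ge4$. By Lemma 1, except with probability $M^{5d}e^{-m\delta^2}=e^{-J}$, every member $\mathcal Z'$ satisfies

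$$\operatorname{rms}(\mathcal Z')\le\operatorname{rms}_\Omega(\mathcal Z')+\delta\|\mathcal Z'\|_\infty.\tag{10}$$

Fix such an $\Omega$ and any KKT point. If $B=0$, then $\mathcal T=\mathcal A=0$ and (7) is immediate. Otherwise let $\mathcal Z=(\mathcal T-\mathcal A)/B$, so that $\|\mathcal Z\|_\infty\le2$.

*Rounding.* The tensor $\mathcal Z$ has the form (9) with $t=\beta/B$, $\mathcal H=\mathcal G/B$ and $V_n=U_n$. Here $0\le t\le1$, $\|\mathcal H\|_F=\|\mathcal A\|_F/B\le\sqrt M$, and all rows of the $V_n$ have norm at most 1. Round every parameter toward zero to a multiple of $h$. This preserves the three bounds and produces a member $\mathcal Z'$ of the family.

Perform the rounding on $t,\mathcal H,V_1,\dots,V_N$ in turn. By (1) and Cauchy–Schwarz, an entry changes by at most $h$ for $t$, by at most $hR^{N/2}\le h\sqrt M$ for $\mathcal H$, and by at most $h\sqrt{RM}$ for each $V_n$. Since $N\sqrt R\le NI\le M$,

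$$\|\mathcal Z-\mathcal Z'\|_\infty\le h\,(1+M^{1/2}+M^{3/2})\le1/M.$$

If $\delta<1$, then (10) and $\delta\ge\sqrt{5/M}\ge3/M$ give

$$\operatorname{rms}(\mathcal Z)\le\operatorname{rms}_\Omega(\mathcal Z)+\frac2M+\delta\Big(2+\frac1M\Big)\le\operatorname{rms}_\Omega(\mathcal Z)+3\delta.$$

If $\delta\ge1$, we use $\operatorname{rms}(\mathcal Z)\le2$ instead. In both cases,

$$\operatorname{rms}(\mathcal T-\mathcal A)\le\operatorname{rms}_\Omega(\mathcal T-\mathcal A)+3B\min\{1,\delta\}.\tag{11}$$

*Stationarity.* By (4), the definition of a subgradient, and (2),

$$\|\mathcal Y\|_F^2\le\|\mathcal G+\mathcal Y\|_*-\|\mathcal G\|_*\le\|\mathcal Y\|_*\le N\sqrt R\,\|\mathcal Y\|_F.$$

Since the factors have orthonormal columns, it follows that

$$\lambda C_1\sqrt m\,\operatorname{rms}_\Omega(\mathcal T-\mathcal A)=\lambda\|\mathcal P_S\mathcal P_\Omega(\mathcal T-\mathcal A)\|_F=\|\mathcal Y\|_F\le N\sqrt R.\tag{12}$$

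Substituting (11) and (12) into $\mathrm{RMSE}\le\operatorname{rms}(\mathcal E)+\operatorname{rms}(\mathcal T-\mathcal A)$ proves (7).

*Constants.* From $R^N\le JR$ and $NI\le2J$ we get $d\le4JR$. Also $M\le J^2$ and $\log J>1/2$. Hence $\delta^2\le42\,JR\log J/m$. Now (8) follows from $\min\{1,\delta\}\le\sqrt\delta$ and $3\cdot42^{1/4}<8$. $\square$

## Appendix B: Proof of Theorem 2

*Proof.* Relabel the indices so that the missing one is $(1,\dots,1)$, and let $\pi(i)=\{n:i_n\ne1\}$. For $t>0$ and $x=(x_1,\dots,x_N)$, with $x_n\in\mathbb R^{I-1}$ indexed by $2,\dots,I$, put

$$\mathcal A=t^{-1}(1,tx_1)\circ\cdots\circ(1,tx_N),\qquad\text{so that}\qquad\mathcal A_i=t^{|\pi(i)|-1}\prod_{n\in\pi(i)}x_{n,i_n}.$$

The missing entry is $1/t$, and $x$ lists the entries with $|\pi(i)|=1$. Thus $(t,x)$ are smooth coordinates on the rank-one tensors whose missing entry is positive. Normalizing the factors leaves the scalar core $\mathcal G=q/t$, where $q=\prod_n(1+t^2\|x_n\|_2^2)^{1/2}$.

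Every observed index has $|\pi(i)|\ge1$, so $F(t,x)=\frac12\|\mathcal P_\Omega(\mathcal T-\mathcal A)\|_F^2$ is a polynomial. Let $y$ list the entries of $\mathcal T$ with $|\pi(i)|=1$. Then

$$\nabla_xF(0,x)=x-y,\qquad\partial_tF(0,x)=c(x):=-\sum_{|\pi(i)|=2}\mathcal T_i\prod_{n\in\pi(i)}x_{n,i_n}.$$

The number $c(y)$ is a nonzero homogeneous cubic polynomial in the entries of $\mathcal T$, so it is almost surely nonzero. Negating $\mathcal D,\mathcal E,\mathcal G,\mathcal X$ preserves the KKT conditions and both sides of (5), and it reverses the sign of $c(y)$. We may therefore assume $c(y)>0$.

After minimization over $\mathcal X$, the objective of (3) is $\lambda(F+\varepsilon^2q/t)$, where $\varepsilon=\sqrt{N/\lambda}$. Its stationarity equations, evaluated at $t=\varepsilon s$, are

$$\nabla_xF+\frac\varepsilon s\nabla_xq=0,\qquad\partial_tF+\frac\varepsilon s\,\partial_tq-\frac q{s^2}=0.\tag{13}$$

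These equations are smooth in $(\varepsilon,x,s)$ for $s>0$. At $\varepsilon=0$ they become $x-y=0$ and $c(x)-s^{-2}=0$, with solution $x=y$ and $s=s_0:=c(y)^{-1/2}$. The Jacobian in $(x,s)$ at this solution is block triangular, with diagonal blocks $\mathrm{Id}$ and $2s_0^{-3}$. By the implicit function theorem, (13) has a solution for all small $\varepsilon>0$, and $(x,s)\to(y,s_0)$ as $\varepsilon\to0$.

Locally, $(t,x)$ is a smooth function of the core and the unit factors, so the solution is stationary in those variables too. Together with $\mathcal X=\mathcal A+\mathcal P_\Omega(\mathcal T-\mathcal A)$, it is a KKT point of (3) with respect to all variables.

Its missing entry $1/(\varepsilon s)$ tends to infinity, and so does its RMSE. On the other hand, the core is a positive scalar, so (4) gives $\mathcal Y=N$. By the equalities in (12), the last term of (5) equals $\operatorname{rms}_\Omega(\mathcal T-\mathcal A)=\sqrt{2F/m}$, which tends to the finite limit $\sqrt{2F(0,y)/m}$. The other two terms of (5) do not depend on $\lambda$. $\square$
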